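\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the efficiency of targeted maximum likelihood
estimation for continuously distributed time-to-event outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Targeted maximum likelihood estimation turns flexible estimates of
nuisance functions into a substitution estimator of a causal parameter.
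Rytgaard, Eriksson and van der Laan (2021) developed it for survival data
in continuous time. Their main result is that, when started from the
highly adaptive lasso, the estimator is asymptotically efficient if the
nuisance functions have finite sectional variation. We give a short,
self-contained proof. A single inequality, obtained by averaging over a
quantile grid, gives the rate of the cross-validated initial estimator,
the convergence of the targeting iteration and the asymptotic linearity of
the final estimator. No Donsker theorem, entropy bound, chaining argument
or oracle inequality is used. The proof covers arbitrary stochastic
interventions, the average treatment effect and competing risks.
\end{abstract}

\textbf{Keywords:} Targeted maximum likelihood estimation, highly adaptive
lasso, survival analysis, sectional variation, efficient estimation

\section{Introduction}

The effect of a baseline treatment on a right-censored event time is often
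summarized by the risk at a fixed horizon under an intervention. Efficient
estimation of this risk involves the event hazard, the censoring hazard
and the treatment mechanism. Targeted maximum likelihood estimation (van
der Laan and Rubin, 2006) fits these functions and then updates the event
hazard until the efficient influence curve equation is solved. Rytgaard,
Eriksson and van der Laan (2021), cited below as REL, carried this out in
continuous time, specializing Rytgaard, Gerds and van der Laan (2022) and
using the highly adaptive lasso for the initial fits. Their main result is
that finite sectional variation makes the resulting estimator
asymptotically linear and efficient. It is developed over their
Sections 4--6 and Appendices B--C, and is stated here as
Theorem~\ref{thm}.

The established proof follows van der Laan (2017); see Cai and van der
Laan (2020) for a general version, and Ertefaie, Li and van der Laan
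(2026) for a recent application to hazards. It rests on the Donsker
property of variation balls, which must be transferred to the losses and
the influence functions. REL then pass from Kullback--Leibler divergence
through Hellinger distance and densities to hazards, and treat
cross-validation by an oracle inequality. They also compare the lasso with
the empirical risk minimizer over the whole variation ball. Munch, Gerds,
van der Laan and Rytgaard (2024) showed that this minimizer is in general
undefined or inconsistent for hazards. They analyzed a lasso directly under
an additional smoothness condition, using entropy bounds as in Bibaut and
van der Laan (2019). For the targeting step, van der Laan (2017) observed
that one update suffices. Cai and van der Laan (2020) treat any fixed
number of updates and note that the full iteration is harder to analyze.

The present proof replaces this machinery by two elementary lemmas. The
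first says that every function in the algorithm has bounded variation,
because a product of orthant indicators is an orthant indicator. The second
bounds the sampling error of any function $g$ by
$o(n^{-1/4})\|g\|+o(n^{-1/2})\|g\|_v$, where the two norms are the $L_2$
norm and the variation norm. Its proof needs only the inequalities of
Cauchy--Schwarz, Markov and Bernstein.

Both lemmas have precedents. That functions of bounded variation form a
Banach algebra is classical (Bl\"umlinger and Tichy, 1989; Chistyakov,
2005). The reduction of an empirical process to orthants appears in
Radulovi\'c, Wegkamp and Zhao (2017). The idea of projecting a lasso
dictionary on a small subspace and bounding the residuals by a union bound
is due to Dalalyan, Hebiri and Lederer (2017). Ortelli and van de Geer
(2020, 2021) applied it to multivariate variation penalties in Gaussian
regression on a fixed lattice. Our contribution is a distribution-free
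form of that idea for random measures, and the observation that it carries
the entire efficiency proof.

\section{Setting and notation}

We observe $n$ independent copies of $O=(L,A,\tilde T,\Delta)\sim P_0$,
with empirical distribution $\Pn$. Here $L\in\R^d$ is a covariate vector,
$A\in\{0,1\}$ is the treatment, $\tilde T$ is the follow-up time, and
$\Delta$ indicates that follow-up ended with the event. Time is scaled so
that the horizon is $1$, and time integrals without limits run over
$[0,1]$. Put $Z=(A,L)$ and $Y(t)=\one\{\tilde T\ge t\}$. The processes $N$
and $N^c$ that count events and censorings have intensities
$Y(t)\lambda_0(t\mid Z)$ and $Y(t)\lambda_0^c(t\mid Z)$. The conditional
distribution of $A$ is $\pi_0(a\mid L)$.

The nuisance parameter is $\theta=(f,f^c,f^\pi)$, where
\[
\lambda=e^f,\qquad \lambda^c=e^{f^c},\qquad
\pi(1\mid\ell)=\{1+e^{-f^\pi(\ell)}\}^{-1}.
\]
Write $S=\exp(-\int_0^t\lambda)$ and $S^c=\exp(-\int_0^t\lambda^c)$. A
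subscript $0$ on these symbols marks the true value, so that
$\EE\{Y(t)\mid Z\}=S_0S_0^c$. Let $Q$ be the law of $(t,Z)$ when $t$ is
uniform on $[0,1]$ and independent of $Z$, and let $\|\cdot\|$ be the norm
of $L_2(Q)$. A norm of $\theta$ is the largest of the norms of its
components.

Positive constants $c,C$ may change from line to line. They do not depend
on $n$, on the data, on the iteration number or on the functions being
bounded. \emph{With high probability} means on an event whose probability
tends to one.

\section{Target of estimation}

Let $\pi^*(a\mid\ell)$ be any measurable conditional distribution of
treatment. The target is the intervention-specific risk
$\Psi(P)=PF_\theta$, where
\[
F_\theta(L)=\sum_{a=0,1}\pi^*(a\mid L)\{1-S(1\mid a,L)\}
=\sum_{a=0,1}\int(\pi^*\lambda S)(t\mid a,L)\,dt .
\]
We also allow $\pi^*(a\mid\ell)=2a-1$, which gives the average treatment
effect. Write $\psi_0=\Psi(P_0)$.

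\begin{definition}[Clever weights and covariates]
Set $w=\pi^*/(\pi S^c)$, $h=\exp(-\int_t^1\lambda)$ and $H_\theta=wh$.
\end{definition}

These are the quantities of REL, with the at-risk indicator written
separately. The efficient influence function is known to be
$D^*(P)=D_\theta-\Psi(P)$ (van der Laan and Robins, 2003), where
\begin{equation}\label{D}
D_\theta(O)=\int H_\theta\,(dN-Y\lambda\,dt)+F_\theta(L).
\end{equation}
As in REL, efficiency means asymptotic linearity with influence function
$D_0^*=D^*(P_0)$. Let $\sigma_0^2=P_0(D_0^*)^2$.

\section{Efficient estimation}

\subsection{The estimator and the conditions for efficiency}

\begin{assumption}[Finite variation]\label{A1}
The components of $\theta_0$ are c\`adl\`ag with finite sectional
variation norm. That is, each has the form
$x\mapsto\int\one\{u\le x\}\,\gamma(du)$ for a finite signed measure
$\gamma$, whose total variation is that norm (Gill, van der Laan and
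Wellner, 1995).
\end{assumption}

In particular $\theta_0$ is bounded. Hence $\pi_0$, $S_0$ and $S_0^c$ are
bounded away from zero on $[0,1]$, which is the remainder of Assumption 5
of REL. No condition is placed on the law of $L$.

\begin{definition}[Highly adaptive lasso]\label{hal}
Take finitely many knots on each axis of $x=(t,a,\ell)$, possibly depending
on the data. The basis functions are the indicators $\one\{u\le x\}$ in
which each coordinate of $u$ is a knot or $-\infty$; for $f^\pi$ only the
axes of $\ell$ are used. Each component of the initial estimator
$\hat\theta=(\hat f,\hat f^c,\hat f^\pi)$ minimizes $\Pn\Loss$ over the
linear combinations with coefficients $\|\beta\|_1\le M$. The three losses
$\Loss$ are
\[
\int Ye^f dt-\int f\,dN,\qquad
\int Ye^{f^c}dt-\int f^c\,dN^c,\qquad
\log(1+e^{f^\pi})-Af^\pi .
\]
For each component, $M$ is selected by $V$-fold cross-validation, with $V$
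fixed and folds of equal size up to rounding. The candidates form a finite
subset of a fixed interval $[0,\bar M]$, and at least one of them is no
smaller than the true sectional variation norm. A single candidate is
allowed.
\end{definition}

Let $\omega_n$ be the smallest number such that, on every axis $j$, each
set $\{x_j\ge s\}$ differs by $Q$-probability at most $\omega_n$ from some
set $\{x_j\ge s'\}$ with $s'$ a knot or $\pm\infty$.

\begin{assumption}[Fine grid]\label{A2}
$\omega_n=o_P(n^{-1/2})$.
\end{assumption}

This is a condition on the user's choice of knots. The grid of REL, with
side length $o(n^{-1/2})$, satisfies it when each covariate has a bounded
density or finitely many values. For an arbitrary law of $L$, one may use
the observed values as knots on the covariate axes. An interval free of
observations then has probability at most the largest spacing of $n$
uniform variables, which is $O_P(n^{-1}\log n)$.

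\begin{definition}[Targeted estimator]
Put $U(f,g)=\Pn\int g\,(dN-Ye^f dt)$. Start from $\hat f_0=\hat f$. Given
$\hat\theta_k=(\hat f_k,\hat f^c,\hat f^\pi)$ and
$\hat H_k=H_{\hat\theta_k}$, let
\[
\hat f_{k+1}=\hat f_k+\hat\eps_k\hat H_k,\qquad\text{where}\qquad
U(\hat f_k+\hat\eps_k\hat H_k,\hat H_k)=0 .
\]
Define $\hat\psi_k=\Pn F_{\hat\theta_k}$,
$\hat\sigma_k^2=\Pn(D_{\hat\theta_k}-\hat\psi_k)^2$ and
$U_k=U(\hat f_k,\hat H_k)=\Pn D_{\hat\theta_k}-\hat\psi_k$. The stopping
rule is $|U_k|\le\hat\sigma_k/(n^{1/2}\log n)$.
\end{definition}

\begin{remark}
REL leave the link for $\pi$ and the details of cross-validation open, and
we have made the standard choices. Their stopping rule is printed with
$n^{-1/2}$ in the denominator. We read this as $n^{1/2}$, since the rule is
meant to ensure $U_k=o_P(n^{-1/2})$.
\end{remark}

Put $p=d+3$ and
\[
\rho_n^2=n^{-(p+1)/(2p+1)}\log n,\qquad
r_n=\rho_n+\omega_n^{1/2}=o_P(n^{-1/4}).
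\]

\begin{theorem}\label{thm}
Under Assumptions \ref{A1} and \ref{A2}, with high probability every
$\hat\eps_k$ exists and is unique, the stopping rule is met after at most
two updates, and for all $k\ge0$,
\begin{equation}\label{main}
|U_k|\le(Cr_n)^{k+1},\qquad
|\hat\psi_k+U_k-\psi_0-\Pn D_0^*|\le Cr_n^2 .
\end{equation}
If $\hat k$ is the index at which the rule stops, or any data-dependent
index $\hat k\ge1$, then
\[
\hat\psi_{\hat k}-\psi_0=\Pn D_0^*+o_P(n^{-1/2}),\qquad
n^{1/2}(\hat\psi_{\hat k}-\psi_0)/\hat\sigma_{\hat k}
\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

\subsection{Double robustness of the second-order remainder}

Let $R(\theta)=P_0D_\theta-\psi_0$. For fixed $z$, the function $S_0h$ runs
from $S(1\mid z)$ to $S_0(1\mid z)$ with derivative
$-S_0h(\lambda_0-\lambda)$. Since $\EE(Y\mid Z)=S_0S_0^c$, it follows that
\[
P_0F_\theta-\psi_0
=-\EE\sum_{a=0,1}\int\{\pi^*S_0h(\lambda_0-\lambda)\}(t\mid a,L)\,dt
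=-P_0\int Yw_0h(\lambda_0-\lambda)\,dt .
\]
The first term of \eqref{D} has mean $P_0\int Ywh(\lambda_0-\lambda)\,dt$.
Adding the two recovers the doubly robust remainder of REL:
\begin{equation}\label{R}
R(\theta)=P_0\int Y(w-w_0)h(\lambda_0-\lambda)\,dt,\qquad
|R(\theta)|\le\|w-w_0\|\,\|\lambda-\lambda_0\| .
\end{equation}

\subsection{Consequences of finite variation}

The intervention $\pi^*$ need not have finite variation, so we treat it as
an extra coordinate. From now on
$x=x(t,z)=(t,a,\ell,\pi^*(a\mid\ell))\in\R^p$, and
$\phi_u(t,z)=\one\{u\le x\}$ for $u\in[-\infty,\infty)^p$. Let $\V$ consist
of the functions $g=\int\phi_u\,\gamma(du)$ with $\gamma$ a finite signed
measure. Let $\|g\|_v$ be the infimum of the total variation of such
$\gamma$. Then $\|g\|\le\sup|g|\le\|g\|_v$, and $\|g\|_v$ is at most the
sectional variation norm. In particular $\|\theta_0\|_v\le\bar M$ and
$\|\hat\theta\|_v\le\bar M$. Set $K=\bar M+1$.

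The following two lemmas are proved in Appendix B.

\begin{lemma}\label{alg}
Let $\Phi(\theta)$ be given by a finite formula in the components of
$\theta$ and fixed members of $\V$, using sums, products, exponentials and
the integrals $\int_0^t$ and $\int_t^1$. If
$\|\theta\|_v,\|\theta'\|_v\le K$, then $\|\Phi(\theta)\|_v\le C$ and
\[
\|\Phi(\theta)-\Phi(\theta')\|_v\le C\|\theta-\theta'\|_v,\qquad
\|\Phi(\theta)-\Phi(\theta')\|\le C\|\theta-\theta'\| .
\]
Moreover, $\|gg'\|_v\le\|g\|_v\|g'\|_v$ for all $g,g'\in\V$.
\end{lemma}

The constants, the function $a=\one\{1\le a\}$ and the function
$\pi^*=-1+\int_{-1}^1\one\{s\le x_p\}\,ds$ belong to $\V$. Also
\[
w=\pi^*\{1+e^{(1-2a)f^\pi}\}\exp\Big(\int_0^te^{f^c}\Big).
\]
Thus Lemma~\ref{alg} applies to $\lambda$, $S$, $h$, $w$, $\pi^*$ and their
products.

Let $\xi$ be a measure in $(t,z)$ that depends on $O$, and write $\xi g$
for the random variable $\int g\,d\xi$. Call $\xi$ \emph{admissible} if it
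is positive with total mass at most $C$ and mean measure at most $CQ$, or
if it is a difference of two such measures. By Assumption~\ref{A1},
\[
\int g\,dN,\quad\int g\,dN^c,\quad\int gY\,dt,\quad\int g\,dt,\quad
\sum_{a=0,1}\int g(t,a,L)\,dt
\]
define admissible measures, and they remain admissible after multiplication
by a fixed bounded weight. In the first four, $g$ is evaluated at $(t,Z)$.

\begin{lemma}\label{key}
If $\xi$ is admissible, then with high probability, simultaneously for all
$g\in\V$,
\[
|(\Pn-P_0)\xi g|\le2\big(\rho_n\|g\|+\rho_n^2\|g\|_v\big).
\]
\end{lemma}

Only finitely many fixed measures $\xi$ occur below. We work on the event
where this inequality holds for all of them, and where $r_n$ is below a
sufficiently small constant.

\begin{proposition}\label{expansion}
With high probability, for all $\theta$ with $\|\theta\|_v\le K$,
\[
|\Pn D_\theta-\psi_0-\Pn D_0^*|+\Pn(D_\theta-D_{\theta_0})^2
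\le C(\|\theta-\theta_0\|+r_n)^2 .
\]
\end{proposition}

\begin{proof}
We have the identity
\begin{equation}\label{split}
\Pn D_\theta-\psi_0-\Pn D_0^*=(\Pn-P_0)(D_\theta-D_{\theta_0})+R(\theta).
\end{equation}
By \eqref{R} and Lemma~\ref{alg},
$|R(\theta)|\le C\|\theta-\theta_0\|^2$. By \eqref{D},
$D_\theta-D_{\theta_0}$ is a sum of three terms $\pm\xi g$. In each, $\xi$
is positive and admissible, and $g$ is the change in $H_\theta$,
$H_\theta\lambda$ or $\pi^*\lambda S$. Lemma~\ref{alg} gives
$\|g\|_v\le C$ and $\|g\|\le C\|\theta-\theta_0\|$, so Lemma~\ref{key}
bounds the first term on the right of \eqref{split}. Finally,
$(\xi g)^2\le C\xi(g^2)$ by Cauchy--Schwarz, and Lemma~\ref{key} applied to
$g^2$ gives $\Pn\xi(g^2)\le C(\|g\|+r_n)^2$.
\end{proof}

Identity \eqref{split} also gives the reduction in Section 4.1 of REL,
whose conditions (i) and (ii) are hypotheses that make its two terms
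$o_P(n^{-1/2})$. Proposition~\ref{expansion} bounds those terms directly.

\section{Targeting algorithm}

In this section we use the following bound, which is proved independently
in Section~\ref{initial}: with high probability,
\begin{equation}\label{rate}
\|\hat\theta-\theta_0\|\le Cr_n .
\end{equation}

\subsection{Convergence of the updates}

\begin{proposition}\label{updates}
With high probability, all updates exist and are unique, and for all $k$,
\[
\|\hat f_k-\hat f\|_v\le Cr_n,\qquad|U_k|\le(Cr_n)^{k+1}.
\]
\end{proposition}

\begin{proof}
Let $\|f\|_v\le K$ and $g\in\V$. Replacing $\Pn$ by $P_0$ in $U(f,g)$ gives
$P_0\int gY(\lambda_0-e^f)\,dt$. Lemma~\ref{key}, applied to $g$ and
$ge^f$, bounds the error of this replacement, so
\begin{equation}\label{score}
|U(f,g)|\le C(\|f-f_0\|+r_n)\|g\|_v .
\end{equation}
In particular $|U_0|\le Cr_n$. Next, $H=H_{(f,\hat f^c,\hat f^\pi)}$
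satisfies $c|\pi^*|\le|H|\le C$. Hence, for $|\eps|\le1$,
\begin{equation}\label{slope}
-\frac{d}{d\eps}U(f+\eps H,H)=\Pn\int H^2Ye^{f+\eps H}dt
\ge c\,\Pn\{\pi^*(A\mid L)^2Y(1)\}\ge c ,
\end{equation}
where the last step holds with high probability by the law of large
numbers. The derivative is strictly negative for every $\eps$, so there is
at most one root.

Let $\mathcal B=\{f:\|f-\hat f\|_v\le r_n^{1/2}\}$. On $\mathcal B$ we have
$\|f\|_v\le K$ and $\|f-f_0\|\le Cr_n^{1/2}$. If $\hat f_k\in\mathcal B$,
then $|U_k|\le Cr_n^{1/2}$ by \eqref{score}. By \eqref{slope} the root
therefore exists, $|\hat\eps_k|\le C|U_k|$, and
\begin{equation}\label{step}
\|\hat f_{k+1}-\hat f_k\|_v\le C|U_k| .
\end{equation}
Suppose that also $\hat f_{k+1}\in\mathcal B$. Since
$U(\hat f_{k+1},\hat H_k)=0$, Lemma~\ref{alg}, \eqref{score} and
\eqref{step} give
\begin{equation}\label{contract}
|U_{k+1}|=|U(\hat f_{k+1},\hat H_{k+1}-\hat H_k)|
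\le C(\|\hat f_{k+1}-f_0\|+r_n)|U_k|\le|U_k|/2 .
\end{equation}
So if $\hat f_0,\dots,\hat f_k\in\mathcal B$, summing \eqref{step} gives
$\|\hat f_{k+1}-\hat f\|_v\le C|U_0|\le Cr_n\le r_n^{1/2}$. By induction
this holds for all $k$. The first inequality in \eqref{contract} now yields
$|U_{k+1}|\le Cr_n|U_k|$.
\end{proof}

\subsection{Final estimation}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{rate} and Proposition~\ref{updates}, $\|\hat\theta_k\|_v\le K$
and $\|\hat\theta_k-\theta_0\|\le Cr_n$ for all $k$. Since
$\hat\psi_k+U_k=\Pn D_{\hat\theta_k}$, Propositions~\ref{expansion}
and~\ref{updates} give \eqref{main}. By Proposition~\ref{expansion} and the
triangle inequality in $L_2(\Pn)$,
\[
\big|\hat\sigma_k-\{\Pn(D_0^*)^2\}^{1/2}\big|
\le Cr_n+|\hat\psi_k-\psi_0| ,
\]
so $\hat\sigma_k\to\sigma_0$ in probability, uniformly in $k$. At
$\theta_0$, the martingale term in \eqref{D} has mean zero given $Z$, so
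$\sigma_0^2\ge P_0\int H_{\theta_0}^2Y\lambda_0\,dt>0$. As
$|U_2|=o_P(n^{-3/4})$, the stopping rule is met by $k=2$ with high
probability. For either choice of $\hat k$ we have
$U_{\hat k}=o_P(n^{-1/2})$. The conclusions follow from \eqref{main} and
the central limit theorem.
\end{proof}

\section{Initial estimation}\label{initial}

It remains to prove \eqref{rate}. The argument is the same for the three
components, so let $f_0$ denote any one of them and $\Loss$ its loss.

\subsection{Highly adaptive lasso estimation with a fixed bound}

Let $\|f\|_v\le\bar M$ and $g=f-f_0$. The second derivatives of $e^s$ and
$\log(1+e^s)$ are bounded above and away from zero on
$[-\bar M,\bar M]$. Taylor's formula therefore gives
\[
c\,\xi(g^2)\le\Loss(f)-\Loss(f_0)+\zeta g\le C\,\xi(g^2).
\]
For the event hazard, $\zeta g=\int g\,(dN-Y\lambda_0\,dt)$ and
$\xi g=\int gY\,dt$, and similarly for censoring. For the treatment,
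$\zeta g=\{A-\pi_0(1\mid L)\}\int g\,dt$ and $\xi g=\int g\,dt$. In each
case both measures are admissible, $P_0\zeta g=0$, and
$c\|g\|^2\le P_0\xi(g^2)\le\|g\|^2$. By Lemma~\ref{key}, the empirical
means of $\zeta g$ and $\xi(g^2)$ are within $C(r_n\|g\|+r_n^2)$ of their
expectations. Absorbing $r_n\|g\|$ into the two squares, we obtain,
uniformly in $f$,
\begin{equation}\label{sandwich}
c\|f-f_0\|^2-Cr_n^2\le\Pn\{\Loss(f)-\Loss(f_0)\}
\le C\|f-f_0\|^2+Cr_n^2 .
\end{equation}
Consequently, a minimizer of $\Pn\Loss$ over a subset of
$\{\|f\|_v\le\bar M\}$ is within $Cr_n$ of $f_0$ whenever some member of
that subset is.

Suppose that $M$ is at least the sectional variation norm of
$f_0=\int\phi_u\,\gamma(du)$. Move each coordinate of $u$ to a knot or to
$\pm\infty$, as in the definition of $\omega_n$, dropping the term if a
coordinate becomes $+\infty$. This changes $\phi_u$ by at most
$(p\omega_n)^{1/2}$ in $\|\cdot\|$. The result is a combination of basis
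functions with $\|\beta\|_1\le M$. By Minkowski's inequality it lies within
$M(p\omega_n)^{1/2}\le Cr_n$ of $f_0$. This proves \eqref{rate} for such an
$M$.

\subsection{Cross-validation of the bound}

The $2V$ training and validation samples have sizes proportional to $n$, so
\eqref{sandwich} holds with high probability for each of them. For a
candidate bound no smaller than the true norm, all training fits are within
$Cr_n$ of $f_0$, as just shown. By the upper bound in \eqref{sandwich},
their average validation risk exceeds that of $f_0$ by at most $Cr_n^2$.
The same is then true for the selected bound. By the lower bound in
\eqref{sandwich}, one of the training fits for the selected bound is within
$Cr_n$ of $f_0$. That fit is feasible in the final minimization over the
full sample, so \eqref{rate} follows. \qed

\section{Concluding remarks}

The rate $\rho_n$ is slower than the rate $n^{-1/3}$, up to logarithms,
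that entropy methods give for the highly adaptive lasso. Efficiency needs
only $o(n^{-1/4})$, and this slack allows one projection to replace
chaining. If $\omega_n=O_P(\rho_n^2)$, one update already meets the
stopping rule with high probability. For $k\ge1$, the error of the linear
approximation is then $O_P(n^{-1/2-1/(4d+14)}\log n)$.

\appendix

\section*{Appendix A}
\subsection*{The competing risks setting}

Let $N_j$ count events of cause $j=1,\dots,J$. Suppose that each
cause-specific log hazard satisfies Assumption~\ref{A1} and is estimated as
in Definition~\ref{hal}. Put $S=\exp(-\int_0^t\sum_j\lambda_j)$ and
\[
b=S^{-1}\int_t^1S\lambda_1,\qquad h_j=\one\{j=1\}-b,\qquad H_j=wh_j .
\]
The target is the risk of cause 1, so $F_\theta$ has $\lambda_1$ in place
of $\lambda$. The integral in \eqref{D} becomes
$\sum_j\int H_j(dN_j-Y\lambda_j\,dt)$. In each round, the algorithm of REL
updates every $\log\lambda_j$ along $H_j$ by solving its own score
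equation. Theorem~\ref{thm} holds for this estimator, with $U_k$ the sum of
the $J$ scores $U_{k,j}$. All the new functions are covered by
Lemma~\ref{alg}, and the proof needs three changes.

First, $b'=-\sum_jh_j\lambda_j$. Hence
$\int_0^tS_0\lambda_{0,1}+S_0b$ has derivative
$S_0\sum_jh_j(\lambda_{0,j}-\lambda_j)$, and it runs from
$\int S\lambda_1\,dt$ to $\int S_0\lambda_{0,1}\,dt$. The calculation
leading to \eqref{R} then gives
\[
R(\theta)=\sum_jP_0\int Y(w-w_0)h_j(\lambda_{0,j}-\lambda_j)\,dt,
\qquad|h_j|\le1 .
\]
Second, $b\ge c(1-t)$ and $1-b\ge S(1)/S(t)\ge c$. Thus
$|H_j|\ge c(1-t)|\pi^*|$, which gives \eqref{slope} for each cause and also
$\sigma_0>0$. Third, the induction in Proposition~\ref{updates} is applied
to the vector of log hazards, with $\sum_j|U_{k,j}|$ in place of $|U_k|$.

\section*{Appendix B}
\subsection*{Proof of Lemma~\ref{alg}}

Since $\phi_u\phi_{u'}=\phi_{u\vee u'}$, the image of
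$\gamma\otimes\gamma'$ under the coordinatewise maximum represents $gg'$.
Hence $\|gg'\|_v\le\|g\|_v\|g'\|_v$. Summing representing measures in the
exponential series gives, for $\|g\|_v,\|g'\|_v\le B$,
\[
\|e^g\|_v\le e^B,\qquad\|e^g-e^{g'}\|_v\le e^B\|g-g'\|_v .
\]
Next,
\[
\int_0^t\phi_u(s,z)\,ds
=\int_0^1\one\{s\ge u_1\}\,\phi_{(s,u_2,\dots,u_p)}(t,z)\,ds ,
\]
and $\int_0^1\phi_u\,ds$ equals $\phi_{(-\infty,u_2,\dots,u_p)}$ times a
number in $[0,1]$. So $\int_0^t$ and $\int_t^1$ are bounded linear
operators for $\|\cdot\|_v$. For $\|\cdot\|$, they are contractions by
Jensen's inequality, while products and exponentials are Lipschitz on
uniformly bounded functions. Each operation is therefore bounded on
$\|\cdot\|_v$-balls and Lipschitz on them in both norms. These properties
are preserved under composition. \qed

\subsection*{Proof of Lemma~\ref{key}}

It suffices to prove the bound without the factor 2 for positive $\xi$.
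Write $\nu g=(\Pn-P_0)\xi g$.

\medskip\noindent\emph{Quantile cells.}
For an integer $m$, cut each of the $p$ axes at the quantiles of orders
$1/m,\dots,(m-1)/m$ of the corresponding coordinate of $x$ under $Q$. The
cut points and the intervals they leave divide the axis into at most $2m$
pieces. Each of the intervals has probability at most $1/m$. Call the
products of pieces $m$-cells; there are at most $(2m)^p$ of them. Given
$u$, consider the points $x$ for which some $x_j$ lies in the same interval
as $u_j$. They form a union of $m$-cells of probability at most $p/m$, and
\begin{equation}\label{cells}
\text{off this set, $\one\{u\le x\}$ is unchanged when $u$ or $x$ moves
within its $m$-cell.}
\end{equation}
Now take $m=\lceil n^{1/(2p+1)}\rceil$, and let $\Pi g$ be the $Q$-average
of $g$ on each $m$-cell. Cells of $Q$-probability zero almost surely carry
no mass under $\xi$ and are discarded. We bound $\nu\Pi g$ and
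$\nu(g-\Pi g)$ in turn.

\medskip\noindent\emph{The average.}
By Cauchy--Schwarz and $\|\Pi g\|\le\|g\|$,
\[
|\nu\Pi g|\le\Big\{\sum_B\frac{(\nu\one_B)^2}{Q(B)}\Big\}^{1/2}\|g\| ,
\]
where the sum is over the $m$-cells. Since
$\EE(\nu\one_B)^2\le P_0\{\xi(B)^2\}/n\le CQ(B)/n$, the sum has expectation
at most $Cm^p/n=o(\rho_n^2)$. By Markov's inequality, with high probability
$|\nu\Pi g|\le\rho_n\|g\|$ for all $g$.

\medskip\noindent\emph{The residual.}
Put $e_u=\phi_u-\Pi\phi_u$. If $g=\int\phi_u\,\gamma(du)$, then
$\nu(g-\Pi g)=\int\nu e_u\,\gamma(du)$ by Fubini's theorem. It therefore
suffices to show that $\sup_u|\nu e_u|\le\rho_n^2$ with high probability.

Let $\phi^-$ and $\phi^+$ be the infimum and supremum of $\phi_{u'}$ as
$u'$ ranges over the $n$-cell of $u$. By \eqref{cells}, used with $m$ and
with $n$, we have $Q|e_u|\le p/m$ and $Q(\phi^+-\phi^-)\le p/n$. The
functions $e^\pm=\phi^\pm-\Pi\phi^\mp$ thus satisfy
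\[
e^-\le e_u\le e^+,\qquad|e^\pm|\le1,\qquad
Q(e^+-e^-)\le2p/n,\qquad Q|e^\pm|\le3p/m .
\]
Because $\xi$ is positive with mean measure at most $CQ$,
\[
|\nu e_u|\le\max(|\nu e^-|,|\nu e^+|)+C/n .
\]
As $u$ varies, at most $2(2n)^p$ functions $e^\pm$ occur. Each variable
$\xi e^\pm$ is bounded by $C$ and has second moment at most $C/m$.
Bernstein's inequality states that the mean of $n$ independent copies of a
variable $X$ with $|X|\le C$ deviates from $\EE X$ by more than $s$ with
probability at most $2\exp\{-ns^2/(2\EE X^2+4Cs/3)\}$. Take
$s=\rho_n^2/2$, which is at most $1/m$ for large $n$. A union bound gives
\[
\Pr\big(\max|\nu e^\pm|>\rho_n^2/2\big)
\le4(2n)^p\exp(-c\,nm\rho_n^4)
\le4(2n)^p\exp(-c\log^2n)\longrightarrow0 .
\]
Since $C/n\le\rho_n^2/2$ for large $n$, the lemma follows. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bibaut, A. F. and van der Laan, M. J. (2019). Fast rates for empirical risk
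minimization over c\`adl\`ag functions with bounded sectional variation
norm. arXiv:1907.09244.

Bl\"umlinger, M. and Tichy, R. F. (1989). Topological algebras of functions
of bounded variation I. \emph{Manuscripta Math.} 65, 245--255.

Cai, W. and van der Laan, M. J. (2020). Nonparametric bootstrap inference
for the targeted highly adaptive LASSO estimator. arXiv:1905.10299.

Chistyakov, V. V. (2005). A Banach algebra of functions of several
variables of finite total variation and Lipschitzian superposition
operators. I. \emph{Nonlinear Anal.} 62, 559--578.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction
performance of the Lasso. \emph{Bernoulli} 23, 552--581.

Ertefaie, A., Li, Y. and van der Laan, M. J. (2026). Nonparametric
estimation of the bivariate survival function under right censoring.
arXiv:2612.23427.

Gill, R. D., van der Laan, M. J. and Wellner, J. A. (1995). Inefficient
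estimators of the bivariate survival function for three models.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 545--597.

Munch, A., Gerds, T. A., van der Laan, M. J. and Rytgaard, H. C. W. (2024).
Estimating conditional hazard functions and densities with the
highly-adaptive lasso. arXiv:2404.11083.

Ortelli, F. and van de Geer, S. (2020). Adaptive rates for total variation
image denoising. \emph{J. Mach. Learn. Res.} 21. arXiv:1911.07231.

Ortelli, F. and van de Geer, S. (2021). Tensor denoising with trend
filtering. arXiv:2101.10692.

Radulovi\'c, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of
empirical copula processes indexed by functions. \emph{Bernoulli} 23,
3346--3384.

Rytgaard, H. C. W., Eriksson, F. and van der Laan, M. J. (2021). Estimation
of time-specific intervention effects on continuously distributed
time-to-event outcomes by targeted maximum likelihood estimation.
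arXiv:2106.11009.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022).
Continuous-time targeted minimum loss-based estimation of
intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.

van der Laan, M. J. (2017). A generally efficient targeted minimum loss
based estimator based on the highly adaptive lasso.
\emph{Int. J. Biostat.} 13(2).

van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for
Censored Longitudinal Data and Causality}. Springer, New York.

van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood
learning. \emph{Int. J. Biostat.} 2(1).
\par}

\end{document}
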